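# Max-Following Beyond Worst-Case Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-following combines $K$ base policies by obeying, in each state, the one with the largest value. Existing guarantees compare the learner with the *worst* policy that stays within a slack $\beta$ of this rule, so every near-tie is resolved against the benchmark. We ask what it costs to compete with the *average* such policy, which resolves near-ties by smooth random noise and can be better by almost the whole range of returns. We show that it costs nothing, up to a logarithmic factor. For horizon $H$, value class $\mathcal V$ and $T$ adversarial initial states, we give an oracle-efficient algorithm with regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$ against the average policy. This rate was previously known against the worst one. The guarantee extends to softmax-following, and to any given controller that reads the base values through smooth noise. The algorithm deliberately shifts some regression labels along a policy gradient. Without this shift, the usual plug-in scheme has regret $\Omega(T^{2/3})$ whichever regression method it uses. We also prove that our rate is optimal in $H,K,T,\beta$ and $\log|\mathcal V|$ jointly, up to a factor $\log T$.

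## 1 Introduction

When the state space is too large for reinforcement learning (RL) from scratch, one can try to combine policies that are already available. Max-following does this under a weak assumption: only the value functions of the base policies need to be learnable. Since estimates cannot rank nearly equal values, Hussing et al. [2024] introduced the class of $\beta$-approximate max-following policies and competed with its worst member. Sengupta et al. [2025] obtained $O(\sqrt T/\beta)$ regret against that benchmark under adversarial initial states.

The worst member can be a weak target. Suppose that a reward requires two skills in succession. Both base policies then have value zero at the start, and the worst policy may wait there forever, even when a few coin flips would solve the task (Section 6). The best member of the class is too strong a target, because competing with it can take exponentially many episodes. This leaves a natural question: **can the learner compete with a random member of the class, and at what price?**

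One would expect a higher price. Against the worst policy, estimation errors below $\beta/2$ are free, since the benchmark is allowed to make the same mistakes. Against a fixed randomized policy, every error changes the choice probabilities. That policy need not be even locally optimal, so its return changes at first order. With $n$ exploration episodes, this suggests regret $n+T/\sqrt n$, which is at least $T^{2/3}$.

We prove that this barrier holds for plug-in algorithms and that a small change removes it. The learner needs the benchmark's return and does not need to reproduce its behavior. It can therefore bias its value estimates in a direction that increases the return. An ordinary online regression oracle does this when some of its labels are suitably shifted.

## 2 Related Work

Cheng et al. [2020] discuss max-following and the related max-aggregation benchmark. Their method and that of Liu et al. [2024] train a separate policy class by policy gradients, and Cheng et al. [2018] combine imitation and policy gradients for a single expert. Hussing et al. [2024] need only regression on the base values. They observe that tie-breaking can change the return drastically, and our example in Section 6 is a variant of theirs. The closest work is Sengupta et al. [2025], whose setting and exploration scheme we adopt. Their algorithm AMI has regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$ against the worst approximate max-following policy. They state a lower bound of $\Omega(K\log K/\beta^2)$, which does not grow with $T$.

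Biasing an estimator toward high reward goes back to Kumar and Becker [1982] and underlies Feel-Good Thompson sampling [Zhang, 2022]. In those works, a hypothesis predicts its own optimal reward. A hypothesis about base values does not determine the return of the policy it induces, so our bias has to be measured by interaction. Training predictors for a downstream objective is the subject of decision-focused learning [Donti et al., 2017], including through a randomly perturbed argmax [Berthet et al., 2020]. Benslimane et al. [2026] treat partial feedback and give stationarity guarantees.

Our technical ingredients also have precedents. We use online regression oracles as in Foster and Rakhlin [2020]. Our gradient estimator is the weak-derivative form [Pflug, 1996] of the likelihood-ratio estimator [Williams, 1992], and encoding a gradient as a regression target is familiar from boosting [Friedman, 2001]. Expansions of the return with a quadratic remainder appear in Kakade and Langford [2002]. Our minimax lower bound combines the tree with increasing hints of Sengupta et al. [2025] with rare informative contexts [Helmbold et al., 2000, Foster et al., 2021].

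We add three things to this literature. First, we compete with a stronger benchmark at the rate of AMI, with no additional function class. Second, we show that this rate is nearly optimal in all parameters. Third, we show that no choice of regression method lets AMI attain it against the new benchmark.

## 3 Background

Consider an MDP with states $\mathcal X$, actions $\mathcal A$, horizon $H$ and rewards in $[0,1]$. Let $G\in[0,H]$ be the total reward of an episode, and let $V^\pi(x)=\mathbb E^\pi[G\mid x_1=x]$. The base policies are $\pi_1,\dots,\pi_K$. We write $V_{h,k}(x)$ for the expected reward of $\pi_k$ from state $x$ at step $h$ onward, and $V=(V_{h,k})_{h,k}$. Each $V_{h,k}$ belongs to a known class $\mathcal V$ of functions $\mathcal X\to[0,H]$.

**Definition 3.1** (Approximate max-following, Hussing et al. [2024])**.** The class $\Pi_{\mathsf{Bench}}(\beta)$ consists of the policies that, at each $(h,x)$, act as some $\pi_k$ with $V_{h,k}(x)\ge\max_jV_{h,j}(x)-\beta$.

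For offsets $\xi\in[-\beta/2,\beta/2]^{H\times K}$, let $\pi_\xi$ follow the base policy that maximizes $V_{h,k}(x)+\xi_{h,k}$, taking the lowest index in a tie. Every $\pi_\xi$ belongs to $\Pi_{\mathsf{Bench}}(\beta)$.

**Definition 3.2** (Average max-following)**.** The policy $\pi^{\mathsf{avg}}$ executes $\pi_\xi$ with independent offsets of density
$$\rho_\beta(u)=\frac{15}{8\beta}\Big(1-\frac{4u^2}{\beta^2}\Big)^2,\qquad |u|\le\beta/2.$$

Thus, for every $x$,
$$V^{\pi^{\mathsf{avg}}}(x)=\mathbb E_\xi V^{\pi_\xi}(x)\ \ge\ \inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V^\pi(x).\tag{1}$$
Our upper bound uses neither the argmax nor this particular density, so we work more generally.

**Definition 3.3** (Smooth noise)**.** A probability density $\rho$ on $\mathbb R$ is *$\tau$-smooth* if it is differentiable, $\rho'$ is absolutely continuous, and
$$\int_{\rho>0}\frac{(\rho')^2}{\rho}\le\frac1{\tau^2},\qquad\int|\rho''|\le\frac1{\tau^2}.$$

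Write $s=-\rho'/\rho$ on $\{\rho>0\}$, and let $\kappa=\int|\rho'|$. The derivative $\rho'$ vanishes wherever $\rho$ does. Hence, for $\xi\sim\rho$, we have $\kappa=\mathbb E|s(\xi)|\le1/\tau$ and $\mathbb E s(\xi)=0$.

**Definition 3.4** (Noisy following)**.** A *rule* maps each history $(x_1,u_1,a_1,\dots,x_h,u_h)$, where $u_i\in\mathbb R^K$, measurably to a distribution over actions. Fix a rule and a density $\rho$. For functions $f=(f_{h,k})$, the policy $\pi[f]$ applies the rule to the *readings*
$$u_{h,k}=f_{h,k}(x_h)+\xi_{h,k},\qquad \xi_{h,k}\sim\rho\text{ independently}.$$
The benchmark is $\pi[V]$.

The argmax rule with $\rho_\beta$ gives $\pi^{\mathsf{avg}}$. With Gumbel noise of scale $\tau$ it gives *softmax-following*, which follows $\pi_k$ with probability proportional to $\exp(V_{h,k}(x)/\tau)$. These densities are $(\beta/7)$-smooth and $\tau$-smooth, respectively (Appendix C).

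**Online RL framework.** In episode $t$, an adversary who sees the past chooses $x_1^{(t)}$. The learner executes a possibly randomized policy $\tilde\pi^{(t)}$ and observes one trajectory with its rewards. Its regret against a policy $\pi$ is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\Big(V^\pi(x_1^{(t)})-V^{\tilde\pi^{(t)}}(x_1^{(t)})\Big).$$

**Online learning guarantee.** An oracle maintains a predictor $\widehat V:\mathcal X\to[-H,2H]$ and updates it after each example. On every sequence of at most $T$ examples $(x_i,y_i)\in\mathcal X\times[-H,2H]$, it satisfies
$$\sum_i(\widehat V^{(i)}(x_i)-y_i)^2-\inf_{v\in\mathcal V}\sum_i(v(x_i)-y_i)^2\le\mathsf R.\tag{2}$$
This is the square-loss oracle used by AMI, with a wider interval of labels. For finite $\mathcal V$, exponentially weighted averaging gives $\mathsf R=8H^2\log|\mathcal V|$, because the losses are $1/(8H^2)$-exp-concave on $[0,H]$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3].

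## 4 Algorithm: Tilted Regression

The algorithm keeps one oracle for each pair $(h,k)$ and usually runs the rule on their predictions. It explores in two ways. A *rollout* provides an unbiased label for a base value, as in AMI. A *probe* changes the distribution of one noise coordinate. Its label is the oracle's own prediction, shifted by a small multiple of the episode's return.

**Algorithm 1** TiltedMaxIteration (TMI).

**input:** base policies, a rule, a $\tau$-smooth density $\rho$, and $\varepsilon\in(0,1]$.

**initialize:** $\lambda=\tau^2/(80H)$, and one oracle for each $(h,k)\in[H]\times[K]$.

For $t=1,\dots,T$, let $\widehat V^{(t)}$ be the current predictors and observe $x_1^{(t)}$. Draw $(h,k)$ uniformly and, independently, choose one of the following.

1. **Exploit** (probability $1-\varepsilon$). Execute $\pi[\widehat V^{(t)}]$.
2. **Rollout** (probability $3\varepsilon/4$). Execute $\pi[\widehat V^{(t)}]$ before step $h$ and $\pi_k$ from step $h$ onward. Give oracle $(h,k)$ the example $(x_h,\sum_{i\ge h}r_i)$.
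3. **Probe** (probability $\varepsilon/4$). Execute $\pi[\widehat V^{(t)}]$, but draw $\xi_{h,k}$ from the density $|\rho'|/\kappa$. Give oracle $(h,k)$ the example $(x_h,y)$, where
$$y=\mathrm{clip}_{[-H,2H]}\big(\widehat V^{(t)}_{h,k}(x_h)+g\big),\qquad g=\lambda\kappa\,G\,\operatorname{sgn}s(\xi_{h,k}).$$

Each episode uses at most $HK$ predictions and one oracle update.

To see the role of probes, let $S$ be the total squared error of the predictors along the learner's trajectory. Let $D$ be the derivative of its return in the direction $V-\widehat V$. We show that the benchmark's advantage is at most $D+20HS/\tau^2$. Ignoring clipping and sampling probabilities, the oracles' excess loss is $S$ on rollouts and $2\lambda D-S$ on probes. A mixture of the two is a positive combination of $S$ and $D$, so (2) controls the combination that bounds the regret. The analysis never requires $\widehat V$ to converge to $V$.

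## 5 Theoretical Results

**Theorem 5.1** (TMI regret)**.** *Fix any rule, any $\tau$-smooth density with $\tau\le H$, and $\delta\in(0,1)$. Let*
$$A=\frac{160H^2K}{\tau^2}\big(HK\mathsf R+200H^2\log(1/\delta)\big).$$
*Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi[V])\le\varepsilon HT+A/\varepsilon.$$
*With $\varepsilon=\min\{1,\sqrt{A/(HT)}\}$, the regret is at most $2\sqrt{AHT}$.*

*Proof.* The argument is given in Appendix A. □

**Corollary 5.2.** *For finite $\mathcal V$ and $\beta\le H$, TMI with the argmax rule and density $\rho_\beta$ achieves, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\pi^{\mathsf{avg}})=O\left(\frac{H^3K\sqrt{T\log(|\mathcal V|/\delta)}}{\beta}\right).$$
*With Gumbel noise, the same bound holds against softmax-following at temperature $\beta$.*

By (1), this implies the rate of Sengupta et al. [2025] against the worst policy.

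### 5.1 Lower bounds

Our first lower bound uses instances in which all approximate max-following policies have the same value. It therefore applies to both the average and the worst benchmark. In these instances a rare initial state may hide a profitable detour, indicated by a signal of size about $\beta$. Every search for the detour costs a constant fraction of the horizon.

**Theorem 5.3** (Minimax lower bound)**.** *There are absolute constants $c,C>0$ with the following property. Suppose $K,T\ge2$ and*
$$H2^{-H/8}\le\beta\le H/1000,\qquad\Lambda\ge C\log^2T,\qquad T\ge H^4K^2\Lambda/\beta^2.$$
*There are $K$ base policies, a sequence of initial states, and a family of MDPs whose base values lie in one class with $\log|\mathcal V|\le\Lambda$, such that the following hold. Every policy in $\Pi_{\mathsf{Bench}}(\beta)$ is optimal from these initial states. Every algorithm has, on some MDP in the family,*
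$$\mathbb E\,\mathrm{Reg}_T(\pi^{\mathsf{avg}})\ge c\,\frac{H^3K\sqrt{T\Lambda}}{\beta\log T}.$$

The proof is in Appendices B.1–B.3. Up to a constant, the condition on $T$ says that the upper bound is below the trivial bound $HT$. In this range of parameters, the minimax regrets against the worst and the average policy agree within a factor $O(\log T)$.

The theorem also shows why some noise is needed. For large $H$, take $K=2$, $\beta=H2^{-H/8}$, $\Lambda$ a large constant times $H^2$, and $T=\lceil H^4K^2\Lambda/\beta^2\rceil\ge2^{H/4}$. The regret against exact max-following is then $\Omega(T)$. The same holds against the best approximate policy for any slack, since every such class contains the exact max-following policies.

Our second lower bound concerns algorithms without probes. A *plug-in algorithm* performs a rollout at a uniform $(h,k)$ in episode $t$ with probability $\varepsilon_t$, for an arbitrary deterministic schedule. At steps not controlled by the rolled-out base policy, its action distribution at step $h$ is an arbitrary function of $t$, the current state, an independent random seed, and the rollout examples collected for step $h$. This includes AMI with any regression method, with or without added noise.

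**Theorem 5.4** (Plug-in lower bound)**.** *Let $H=3$, $K=2$ and $\beta=1/8$. For every $T$ there is a family of MDPs with i.i.d. initial states and $|\mathcal V|=O(T^{2/3})$ on which every plug-in algorithm has worst-case expected regret at least $T^{2/3}/32$ against $\pi^{\mathsf{avg}}$.*

The proof is in Appendix B.4. On this family, TMI has expected regret $O(\sqrt{T\log T})$.

## 6 An Example

Three states suffice to separate the benchmarks. An agent starts in a hall, and the other states are a door and an absorbing goal that pays one per step. The action *walk* moves from the hall to the door. The action *push* moves from the door to the goal. Otherwise actions have no effect. The two base policies always walk and always push, respectively. Take $\beta<1$.

Both base values are zero in the hall. The worst approximate max-following policy therefore pushes there forever and earns $0$. The average policy first walks at a geometric time $J$ with mean $2$. At the door at step $h<H$, pushing has value $H-h\ge1$ and walking has value $0$, so it pushes. Its return is
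$$\mathbb E(H-J-1)_+\ge H-3.$$
A guarantee against the worst policy is thus vacuous here, while Corollary 5.2 guarantees total value at least $(H-3)T-o(T)$.

## 7 Conclusion and Future Work

Online regression on the base values suffices to compete with any given controller that observes those values through smooth noise. In particular, worst-case tie-breaking can be replaced by random tie-breaking at essentially the same minimax regret. Our upper bound uses the oracle's guarantee on biased labels, and we do not know whether an oracle that is accurate only on well-specified data would suffice. It also remains open to close the factor $\log T$, and to determine the price of competing with an upper quantile of the policies $\pi_\xi$.

## A Upper Bound Proof

We first bound a product of likelihood ratios from below. A one-sided bound suffices, and it avoids moments of the product, which can be exponential in $H$ or infinite.

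**Lemma A.1.** *Let $w_i\ge0$ and $z_i\in\mathbb R$ be finitely many numbers. Set*
$$e_i=|w_i-1-z_i|,\qquad W=\prod_iw_i,\qquad Z=\sum_iz_i,\qquad U=\sum_i(z_i^2+e_i).$$
*Then $1+Z-W\le12U+Z^2$.*

*Proof.* If $U>1/9$, then $1+Z-W\le1+Z\le5/4+Z^2\le12U+Z^2$.

Otherwise $|z_i|\le1/3$ and $e_i\le1/9$, so $w_i\ge1/2$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$,
$$\log w_i\ge z_i-e_i-2z_i^2-2e_i^2\ge z_i-2(z_i^2+e_i).$$
Hence $W\ge1+\log W\ge1+Z-2U$. □

**Lemma A.2** (Expansion of the return)**.** *Fix bounded functions $f$ and an initial state $x$, and let $\mathbb E$ denote expectation under $\pi[f]$ from $x$. Define*
$$\Delta_{h,k}=V_{h,k}(x_h)-f_{h,k}(x_h),\qquad S=\sum_{h,k}\mathbb E\Delta_{h,k}^2,\qquad D=\sum_{h,k}\mathbb E\big[G\,\Delta_{h,k}\,s(\xi_{h,k})\big].$$
*Then*
$$V^{\pi[V]}(x)-V^{\pi[f]}(x)\le D+20HS/\tau^2.$$

*Proof.* For $i=(h,k)$, use the notation of Lemma A.1 with
$$w_i=\frac{\rho(\xi_i-\Delta_i)}{\rho(\xi_i)},\qquad z_i=\Delta_is(\xi_i).$$
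The noise $\xi_{h,k}$ is independent of the trajectory up to $x_h$ and of the other noise coordinates. In lexicographic order, the $z_i$ are therefore martingale differences. This gives
$$\mathbb EZ=0,\qquad\mathbb EZ^2=\sum_i\mathbb Ez_i^2\le S/\tau^2.$$
For every real $\Delta$, Taylor's formula gives
$$\rho(u-\Delta)-\rho(u)+\Delta\rho'(u)=\Delta^2\int_0^1(1-v)\rho''(u-v\Delta)\,dv.$$
Integrating the absolute value over $u$ yields $\mathbb Ee_i\le\mathbb E\Delta_i^2/(2\tau^2)$. Consequently,
$$\mathbb E[12U+Z^2]\le19S/\tau^2.$$

Now consider the joint law of states, readings and actions. The laws under $\pi[V]$ and $\pi[f]$ differ only in the conditional densities of the readings, whose ratios are the $w_i$. Since $H-G\ge0$, discarding trajectories that have zero density under $\pi[f]$ gives
$$H-V^{\pi[V]}(x)\ge\mathbb E[(H-G)W].$$
Therefore
$$\begin{aligned}
V^{\pi[V]}(x)-V^{\pi[f]}(x)&\le\mathbb E[(H-G)(1-W)]\\
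&=\mathbb E[GZ]+\mathbb E[(H-G)(1+Z-W)]\\
&\le D+H\,\mathbb E[12U+Z^2].
\end{aligned}$$
The equality uses $\mathbb EZ=0$, and the last step uses Lemma A.1. □

**Proof of Theorem 5.1.** Let $\mathbb E_t$ condition on the earlier episodes and on $x_1^{(t)}$. Let $S_t,D_t$ be the quantities of Lemma A.2 for $f=\widehat V^{(t)}$ and $x=x_1^{(t)}$, and put
$$\Gamma_t=V^{\pi[V]}(x_1^{(t)})-V^{\pi[\widehat V^{(t)}]}(x_1^{(t)}).$$
If episode $t$ gives the example $(x_h,y)$ to oracle $(h,k)$, define
$$X_t=(\widehat V_{h,k}^{(t)}(x_h)-y)^2-(V_{h,k}(x_h)-y)^2.$$
Otherwise set $X_t=0$. Summing (2) over the oracles gives
$$\sum_tX_t\le HK\mathsf R.\tag{3}$$

*The mean of $X_t$.* Fix $(h,k)$ and abbreviate $\Delta=\Delta_{h,k}$. In both kinds of exploration, $x_h$ has the same law as under $\pi[\widehat V^{(t)}]$. In a rollout, the label has conditional mean $V_{h,k}(x_h)$, so $X_t$ has conditional mean $\Delta^2$.

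In a probe, let $g'=y-\widehat V^{(t)}_{h,k}(x_h)$. Then $X_t=2g'\Delta-\Delta^2$. The number $g'$ lies between $0$ and $g$, and $|g|\le\lambda\kappa H\le H/80$. If $g'\ne g$, the prediction is within $|g|$ of an endpoint of $[-H,2H]$. In that case $|\Delta|\ge H-|g|\ge2|g|$, and so $2|g-g'||\Delta|\le\Delta^2$. In all cases,
$$X_t\ge2g\Delta-2\Delta^2.$$
The law of the probe has density $|s(\xi_{h,k})|/\kappa$ relative to that of $\pi[\widehat V^{(t)}]$. Hence
$$\mathbb E^{\mathrm{probe}}[g\Delta]=\lambda\,\mathbb E^{\pi[\widehat V^{(t)}]}[G\,\Delta\,s(\xi_{h,k})].$$
Averaging over $(h,k)$ and the type of episode, we obtain
$$\mathbb E_tX_t\ge\frac{\varepsilon}{HK}\Big(\frac34S_t+\frac14(2\lambda D_t-2S_t)\Big)=\frac{\varepsilon}{4HK}(S_t+2\lambda D_t).\tag{4}$$

*The second moment of $X_t$.* Factoring the difference of squares gives $|X_t|\le5H|\Delta|\le10H^2$. Thus $\mathbb E_tX_t^2\le25H^2\varepsilon S_t/(HK)$. Let $\eta=1/(200H^2)$. Using (4), the identity $4\lambda=\tau^2/(20H)$, and Lemma A.2,
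$$\mathbb E_tX_t-\eta\,\mathbb E_tX_t^2\ \ge\ \frac{\varepsilon}{8HK}(S_t+4\lambda D_t)\ \ge\ \frac{\varepsilon\tau^2}{160H^2K}\,\Gamma_t.\tag{5}$$

*Concentration.* Since $\eta|X_t|\le1$ and $e^{-v}\le1-v+v^2$ for $|v|\le1$, the process
$$\exp\Big(\eta\sum_{i\le t}\big(\mathbb E_iX_i-\eta\,\mathbb E_iX_i^2-X_i\big)\Big)$$
is a supermartingale starting at one. By Markov's inequality and (3), with probability at least $1-\delta$,
$$\sum_t\big(\mathbb E_tX_t-\eta\,\mathbb E_tX_t^2\big)\le HK\mathsf R+200H^2\log(1/\delta).$$
On this event, (5) gives $\sum_t\Gamma_t\le A/\varepsilon$.

The mixture $\tilde\pi^{(t)}$ executes $\pi[\widehat V^{(t)}]$ with probability $1-\varepsilon$, so its value is lower by at most $\varepsilon H$. This proves the first bound. The tuned bound follows by substitution if $A\le HT$, and from $\mathrm{Reg}_T\le HT$ otherwise. □

## B Lower Bound Proofs

### B.1 The corridor construction

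Under the assumptions of Theorem 5.3, set
$$m=\lfloor H/4\rfloor,\qquad b=\beta/m,\qquad d=\lceil2\log_2(1/b)\rceil,\qquad M=m(K-1).$$
The range of $\beta$ forces $H\ge80$. It follows that $m\ge H/5$, $b\le1/200$, $d\le m$ and $2bd\le1/4$. Also $2^{-d}\le b^2$. Next set
$$L=\Big\lfloor\frac{\Lambda}{C\log^2T}\Big\rfloor,\qquad B=\Big\lceil\frac{LM}2\Big\rceil,\qquad N=\Big\lfloor b\sqrt{\frac{T}{2BM}}\Big\rfloor,\qquad n=\Big\lceil\frac{NM}{b^2}\Big\rceil.$$
For $C\ge3$ we have $1\le L\le\Lambda$ and $2BM/b^2\le2LM^2/b^2\le T$. Hence $N\ge1$, $n\le2NM/b^2$, and $BNn\le T$.

The actions are $1,\dots,K$, and $\pi_k$ always plays $k$. There are two absorbing states, *win* and *lose*. The only reward is one per step at *win* during the last $m$ steps. Every trajectory below is absorbed before those steps, so its expected return is $m$ times its probability of winning. Every other state belongs to a single step, and leads to *lose* if used at any other step.

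**Corridors and locks.** For each $(j,i)\in[B]\times[N]$ there is a separate corridor with states $c_1,\dots,c_{m+1}$, where $c_h$ belongs to step $h$.

- At $c_h$ with $h\le m$, action $1$ leads to $c_{h+1}$. Action $k\ge2$ enters this corridor's lock named $(h,k)$.
- At $c_{m+1}$, action $1$ wins with probability $1/2$ and action $2$ wins with probability $3/4$. Other actions lose.
- Lock $(h,k)$ is a binary tree in which the agent spells a word $y\in\{k-1,k\}^d$, one letter per step. Any other action loses. In an ordinary lock, every completed word wins with probability $1/2-2b$.

A lock may instead be *planted* with a secret word $z$. Let $\mathrm{cp}(y,z)$ be the length of the longest common prefix of $y$ and $z$. In a planted lock, $y$ wins with probability
$$p_z(y)=\begin{cases}7/8,&y=z,\\ 1/2+2b\,(1+\mathrm{cp}(y,z)),&y\ne z.\end{cases}$$
The second expression is at most $1/2+2bd\le3/4$.

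**Initial states and prior.** There are $B$ blocks of episodes. Block $j$ starts $n$ times at the beginning of each corridor $(j,i)$, in a fixed order. Any remaining episodes start at *lose*.

We draw the MDP block by block. Call a lock name *available* if it has been planted fewer than $L$ times in earlier blocks. Since $B-1<LM/2$, at least $M/2$ names are always available. With probability $1/2$, block $j$ has no planted lock. Otherwise it has exactly one, specified by $\theta=(i,\nu,z)$ with a uniform corridor $i$, a uniform available name $\nu$, and a uniform secret $z$.

**Lemma B.1.** *Every policy in $\Pi_{\mathsf{Bench}}(\beta)$ is optimal from each initial state. Its value is $7m/8$ in a corridor with a planted lock and $3m/4$ in any other corridor.*

*Proof.* At $c_h$ with $h\le m$, policy $\pi_1$ has value $m/2$. For $k\ge2$, policy $\pi_k$ has value $m/2-2\beta$ if lock $(h,k)$ is ordinary, and at least $m/2+2\beta$ if it is planted. A benchmark policy must therefore continue along the corridor unless it meets a planted lock, which it must enter. At $c_{m+1}$ it must play $2$, since $m/4>\beta$.

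In a planted lock, consider a proper prefix of $z$. The base policy that plays the next letter of $z$ completes a word with a strictly longer common prefix than the policy that plays the other letter. Its value is larger by at least $m\min\{2b,1/8\}>\beta$. The remaining base policies have value zero. The benchmark therefore spells $z$. In both kinds of corridor it attains the largest available winning probability. □

**Lemma B.2.** *If $C$ is large enough, the set $\mathcal V$ of all base value functions in the support of the prior satisfies $\log|\mathcal V|\le\Lambda$.*

*Proof.* A base policy started in a corridor either leaves it immediately or follows it to the end. Hence planting a lock named $(h,k)$ can change $V_{h',k'}$ only if $h\le h'\le h+d$ and $k'\in\{k-1,k\}$. Each function $V_{h',k'}$ is thus determined by at most $2(d+1)L$ plantings.

There are $BNM2^d\le2T^3$ possible plantings. Therefore
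$$|\mathcal V|\le HK(1+2T^3)^{2(d+1)L}.$$
Since $HK\le T$ and $2^d\le2T$, the logarithm is at most $CL\log^2T\le\Lambda$ for a large absolute constant $C$. □

### B.2 KL Upper Bound

Fix a block, and condition on the plantings and the interaction in all earlier blocks. Let $\mathbb P_0$ be the law of this block's interaction when it has no planted lock, and let $\mathbb P_\theta$ be its law under planting $\theta$. Later plantings affect neither law. Let $Q$ count the episodes of the block that enter a lock.

**Lemma B.3.** *Averaging over the uniform choice of $\theta$,*
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le1800\,\mathbb E_0[Q]/n.$$

*Proof.* Let $Q_{i,\nu,y}$ count the episodes that spell $y$ in lock $\nu$ of corridor $i$. Write $\mathrm{kl}$ for the Bernoulli divergence. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{(i,\nu,z)})=\sum_y\mathbb E_0[Q_{i,\nu,y}]\ \mathrm{kl}\big(\tfrac12-2b,\ p_z(y)\big).$$
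For $q\in[1/2,7/8]$ we have $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le10(p-q)^2$. For fixed $y$ and uniform $z$, the common prefix has length $u<d$ with probability $2^{-u-1}$. Hence
$$\operatorname{avg}_z\mathrm{kl}\big(\tfrac12-2b,\ p_z(y)\big)\le10\Big(4b^2\sum_{u\ge0}2^{-u-1}(u+2)^2+2^{-d}\Big)\le450b^2,$$
because the series equals $11$. There are at least $NM/2$ choices of $(i,\nu)$, so the average divergence is at most $900b^2\,\mathbb E_0[Q]/(NM)$. The claim follows from $n\le2NM/b^2$. □

### B.3 Minimax Lower Bound

**Proof of Theorem 5.3.** Keep the conditioning of Appendix B.2. By Lemma B.1, every episode has nonnegative expected regret. We distinguish two cases.

Suppose that $\mathbb E_0Q>n/14400$. With no planted lock, entering a lock costs at least $m/4$. The expected regret of the block under $\mathbb P_0$ is then at least $mn/57600$.

Suppose instead that $\mathbb E_0Q\le n/14400$. Lemma B.3, Pinsker's inequality and Jensen's inequality give
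$$\operatorname{avg}_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/4.$$
For $\theta=(i,\nu,z)$, let $Y_\theta=Q_{i,\nu,z}\in[0,n]$. Since $\sum_zQ_{i,\nu,z}\le n$, we have $\operatorname{avg}_\theta\mathbb E_0Y_\theta\le n2^{-d}\le n/4$. Thus $\operatorname{avg}_\theta\mathbb E_\theta Y_\theta\le n/2$. Under $\mathbb P_\theta$, each of the other $n-Y_\theta$ episodes in corridor $i$ wins with probability at most $3/4$, and so costs at least $m/8$. The regret of the block, averaged over $\theta$, is at least $mn/16$.

In either case, the block contributes $\Omega(mn)$ under the prior. Since $N\ge\frac b2\sqrt{T/(2BM)}$, the total expected regret is at least an absolute constant times
$$Bmn\ \ge\ \frac{mBMN}{b^2}\ \ge\ \frac{m\sqrt{BMT}}{2\sqrt2\,b}\ \ge\ \frac{m^3(K-1)\sqrt{LT}}{4\beta}.$$
Finally, $m\ge H/5$, $K-1\ge K/2$ and $L\ge\Lambda/(2C\log^2T)$. Some MDP in the support of the prior has at least the average regret. Lemmas B.1 and B.2 give the remaining assertions. □

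### B.4 Plug-in Lower Bound

**Proof of Theorem 5.4.** Let $\gamma=T^{-1/3}/16$, and let $N$ be the least power of two with $N-1\ge\gamma^{-2}$. Initial states are uniform on $[N]$, and $\langle\cdot,\cdot\rangle$ denotes the inner product for this distribution. Let $\psi_1,\dots,\psi_{N-1}:[N]\to\{\pm1\}$ be the nonconstant Walsh functions. They are orthonormal and have mean zero. Put $\psi_0\equiv0$.

For $0\le j<N$, define MDP $j$ as follows. From $x$, action $a\in\{1,2\}$ leads to state $(x,a)$. A second action $a'$ then leads to *win* with the probability shown below, and otherwise to *lose*.

| | $a'=1$ | $a'=2$ |
|---|---|---|
| $a=1$ | $1/4+\gamma\psi_j(x)$ | $3/4+\psi_j(x)/4$ |
| $a=2$ | $3/4$ | $1/4$ |

The only reward is one at *win* in step three. Policy $\pi_k$ always plays $k$. All base values lie in a class of size at most $6N=O(T^{2/3})$.

*The benchmark.* At step two, switching actions has a base-value advantage of at least $3/16>\beta$, so $\pi^{\mathsf{avg}}$ switches. At step one it plays action $1$ with probability $1/2+\alpha\psi_j(x)$, where $\alpha=\mathbb P(0<\xi-\xi'<\gamma)$ for independent $\xi,\xi'\sim\rho_\beta$.

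The density of $\xi-\xi'$ is symmetric and log-concave on $[-\beta,\beta]$, and hence nonincreasing on $[0,\beta]$. Thus $\alpha\ge\gamma/(2\beta)=4\gamma$. For $j\ge1$, the expected benchmark value is
$$3/4+\alpha/4\ge3/4+\gamma.$$
For $j=0$ it is $3/4$, which is optimal.

*Frequent exploration.* A rollout at step one occurs with probability $\varepsilon_t/3$ and has expected return $1/4$. If $\sum_t\varepsilon_t>\gamma^{-2}$, the expected regret in MDP $0$ is at least $\gamma^{-2}/6\ge T^{2/3}/32$.

*Infrequent exploration.* Suppose that $\sum_t\varepsilon_t\le\gamma^{-2}$. Let $q_t(x)$ be the learner's probability of first playing action $1$ at $x$ when episode $t$ is not a step-one rollout. The function $q_t$ depends only on earlier step-one examples and on the seed. Given $q_t$, the expected return of such an episode is at most $3/4+\langle q_t,\psi_j\rangle/4$.

Let $W_j$ be the likelihood ratio of the step-one data under MDP $j$ relative to MDP $0$. These data are independent across episodes, and only rollouts of $\pi_1$ depend on $j$. Therefore
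$$\mathbb E_0W_j^2=\prod_{t=1}^T\Big(1+\frac{\varepsilon_t}{6}\cdot\frac{16\gamma^2}{3}\Big)\le e.$$
By the Cauchy–Schwarz inequality, Bessel's inequality and $0\le q_t\le1$,
$$\frac1{N-1}\sum_{j\ge1}\mathbb E_j\langle q_t,\psi_j\rangle\le\Big(\frac{e}{N-1}\,\mathbb E_0\sum_{j\ge1}\langle q_t,\psi_j\rangle^2\Big)^{1/2}\le\sqrt{\frac e{N-1}}\le2\gamma.$$
Averaged over $j\ge1$, each such episode therefore has expected regret at least $\gamma/2$. A step-one rollout has expected regret at least $1/2$. Hence some MDP has expected regret at least $\gamma T/2=T^{2/3}/32$. □

## C Noise Distributions

Rescaling a random variable by $a$ divides both integrals in Definition 3.3 by $a^2$. The second integral is the total variation of $\rho'$.

For $\rho(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, the derivative $\rho'(u)=-\frac{15}4u(1-u^2)$, extended by zero, is Lipschitz on $\mathbb R$. We have
$$\int\frac{(\rho')^2}{\rho}=\int_{-1}^115u^2\,du=10,\qquad\int|\rho''|=4\max|\rho'|=\frac{10}{\sqrt3}.$$
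At scale $\beta/2$ both are at most $40/\beta^2$, so $\rho_\beta$ is $(\beta/7)$-smooth.

For the standard Gumbel density, write $v=e^{-u}$, so that $\rho=ve^{-v}$ and $s=1-v$. Under $\rho$, the variable $v$ is standard exponential, and thus $\mathbb Es^2=1$. The derivative $\rho'=v(v-1)e^{-v}$ tends to zero at both ends. Its only extrema are at $v=(3\pm\sqrt5)/2$, where its absolute values are below $0.31$ and $0.17$. Its total variation is therefore below $0.96$, so Gumbel noise of scale $\tau$ is $\tau$-smooth.
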